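# The price of oblivious sampling for pure exploration in linear bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many more samples an oblivious sampler, which never sees a reward, needs than an adaptive one to find an $\epsilon$-optimal arm of a $d$-dimensional linear bandit with probability $1-\delta$. For constant $\delta$, the largest ratio over all arm sets was known to lie between $\sqrt d/\ln d$ and $d$. We prove that it is $\Theta\big(1+\sqrt{d/\ln(1/\delta)}\big)$. Cycling through $2d$ arms of maximal determinant attains the upper bound on every arm set. The bound extends to random arm sets and arbitrary recommendation sets. For arms in a Hilbert space, $n$ adaptive samples can be replaced by $O(n^{3/2})$ oblivious ones at a constant-factor loss in accuracy, and the exponent $3/2$ is optimal.

## 1 Introduction

In pure exploration (Bubeck et al., 2009), a sampler pulls arms and a recommender then names one. Only the final recommendation is scored. In the linear, or low rank, version, the arms are the rows of a known kernel matrix with $d$ columns. The mean reward of an arm is its inner product with an unknown seed vector.

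Liu, Nakamura, Hatano and Takimoto (2023) studied the case where rewards are hidden from the sampler, as when a crowdsourcing platform assigns confidential tasks. Their idea is to select arms of maximal determinant, pull them in a fixed cycle, and reconstruct the value of every other arm linearly. Their bounds concern the worst kernel of a given size.

We use this idea on a different question: *for a given arm set, how much can be lost by hiding the rewards from the sampler?* For $d$ unrelated arms, adaptivity saves a factor of order $\ln d$ in minimax sample complexity (Even-Dar et al., 2006). Maiti, Xu and Jamieson (2026) found the first arm set where the saving is polynomial, of order $\sqrt d/\ln d$. At constant confidence the sample complexity always lies between $d/\epsilon^2$ and $d^2/\epsilon^2$, so a saving of order $d$ remained possible.

We show that the answer is $\sqrt d$. Let $w$ be the Gaussian width of the arm set, in the coordinates defined by $2d$ arms of maximal determinant. Cycling through these arms takes about $dw^2/\epsilon^2$ samples. The same arms certify that every adaptive algorithm needs both $d/\epsilon^2$ and $w^4/\epsilon^2$ samples. The geometric mean of these two lower bounds is $\sqrt d\,w^2/\epsilon^2$.

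**Main contributions:** Write $L=\ln(1/\delta)$.

- For fixed and for stochastic kernels, we give oblivious samplers within a factor $O(1+\sqrt{d/L})$ of the best adaptive algorithm (Theorems 1 and 2). They do not need to know $\epsilon$, $\delta$ or the stopping round. The stochastic case has a burn-in independent of $\epsilon$.
- For bounded arms and seeds in a Hilbert space, we give a dimension-free bound (Theorem 3).
- We show that these bounds are optimal up to constants (Theorem 4 and Corollary 1), and we quantify the value of $b$ bits of feedback (Corollary 2).

*Table 1: Largest ratio of oblivious to adaptive sample complexity.*

| | Lower bound | Upper bound |
|---|---|---|
| Earlier work, constant $\delta$ | $\Omega(\sqrt d/\ln d)$ | $O(d)$ |
| This paper, every $\delta\le1/8$ | $\Omega(1+\sqrt{d/L})$ | $O(1+\sqrt{d/L})$ |

**Related Work:** The closest work is Maiti et al. (2026), who characterise fixed designs by a Gaussian width. The block structure of our extremal arm set and the norm estimation guarantee in Lemma 5 are theirs. We remove the logarithm from their separation by the median elimination of Even-Dar et al. (2006). Our main new result is the converse, that no arm set gives a larger separation.

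Designs for differences of arms go back to Soare et al. (2014) and Fiez et al. (2019), and their analysis by Gaussian width to Katz-Samuels et al. (2020). These papers study instance-dependent complexity, whereas we take the worst case over seeds. Zanette et al. (2021) study oblivious exploration with random arm sets. Bayesian lower bounds for adaptive samplers appear in Rusmevichientong and Tsitsiklis (2010) for the sphere, and in Chandak et al. (2026) for problems with offline data.

Maximal determinants underlie optimal design (Kiefer and Wolfowitz, 1960), barycentric spanners (Awerbuch and Kleinberg, 2004) and volumetric spanners (Hazan et al., 2014; Bhaskara et al., 2023).

Theorem 3 combines three known devices: candidate lists obtained by simulating a learner (Chen et al., 2024; Hanneke and Wang, 2025), gradient descent prediction (Cesa-Bianchi et al., 1996), and the regularised estimator of Camilleri et al. (2021).

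## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and $\|x\|_M^2=x^\top Mx$, and $g$ denotes a standard Gaussian vector. Throughout,
$$0<\delta\le 1/8,\qquad L=\ln\frac1\delta,\qquad \kappa=\ln\frac1{4\delta}\ge\max\{\ln2,\ L/3\}.$$
All constants hidden in $O$, $\Omega$ and $\Theta$ are absolute.

### 2.1 Pure exploration in linear bandits

A compact recommendation set $\mathcal Z\subset\mathbb R^d$ is known, and a seed $v\in\mathbb R^d$ is unknown. In each round $t=1,2,\dots$:

1. A compact arm set $\mathcal U_t\subset\mathbb R^d$ is offered.
2. The sampler pulls some $u_t\in\mathcal U_t$.
3. The reward is $y_t=\langle u_t,v\rangle+\xi_t$, with independent $\xi_t\sim\mathcal N(0,1)$.

This is the usual additive noise model; Liu et al. use bounded random seeds instead. The decision to stop is made before the next set is offered. After $\tau$ rounds the algorithm recommends $\hat z\in\mathcal Z$, and its simple regret is
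$$r=\max_{z\in\mathcal Z}\langle z,v\rangle-\langle\hat z,v\rangle .$$
The algorithm is *$(\epsilon,\delta)$-correct* if $\mathbb P_v(r>\epsilon)\le\delta$ for every $v$.

Let $n_{\rm ad}$ be the infimum of $\sup_v\mathbb E_v\tau$ over all correct algorithms. An algorithm is *oblivious* if $\tau$ is a constant and its pulls, which may be randomised, do not depend on the rewards. Let $n_{\rm obl}$ be the least $\tau$ of a correct oblivious algorithm. For any algorithm we put
$$B_v=\mathbb E_v\sum_{t\le\tau}u_tu_t^\top .$$

We use four standard facts.

**(F1)** If $f$ is $\rho$-Lipschitz, then $f(g)-\mathbb Ef(g)$ exceeds $s\rho$ with probability at most $e^{-s^2/2}$ (Boucheron et al., 2013).

**(F2)** Run one algorithm in two environments $\mathbb P,\mathbb Q$ whose rewards are conditionally Gaussian with variance $1$ and means $m_t,m'_t$. For any event $E$ determined at stopping, the chain rule and data processing for relative entropy give
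$$\mathbb P(E)\ln\frac1{\mathbb Q(E)}-\ln2\le\frac12\,\mathbb E_{\mathbb P}\sum_{t\le\tau}(m_t-m'_t)^2$$
(see Kaufmann et al., 2016).

**(F3)** If $u_1,\dots,u_n$ are i.i.d. with $\mathbb Eu_tu_t^\top=A\succ0$ and $\|u_t\|^2_{A^{-1}}\le R$, then $\sum_tu_tu_t^\top\succeq nA/2$ except with probability $de^{-n/(8R)}$ (Tropp, 2012).

**(F4)** If $J$ independent estimates each lie in a given interval with probability at least $3/4$, then their median does so except with probability $e^{-J/8}$ (Hoeffding's inequality).

### 2.2 Kernels and Gaussian width

With a *fixed kernel*, $\mathcal U_t=\mathcal Z=\mathcal U$ for one compact set $\mathcal U$ spanning $\mathbb R^d$, where $d\ge2$.

With a *stochastic kernel*, the sets $\mathcal U_t$ are i.i.d. from a known distribution on finitely many compact sets whose union spans $\mathbb R^d$, and $\mathcal Z$ is arbitrary. For example, $\mathcal Z$ can be the rows of the mean kernel, as in Liu et al., or the mean feature vectors of the policies in a contextual bandit. Taking $\mathcal U_t$ constant gives transductive and combinatorial pure exploration.

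For $M\succ0$, define
$$\rho(M)=\max_{z,z'\in\mathcal Z}\|z-z'\|_{M^{-1}},\qquad w(M)=\mathbb E\max_{z\in\mathcal Z}\langle z,M^{-1/2}g\rangle .$$
Both are multiplied by $s^{-1/2}$ when $M$ is multiplied by $s$. Both are non-increasing in the semidefinite order. For $w$, this follows by adding an independent Gaussian and applying Jensen's inequality.

The *least squares recommendation* maximises $\langle z,\hat v\rangle$ over $\mathcal Z$, where $\hat v=G^{\dagger}\sum_tu_ty_t$ and $G=\sum_tu_tu_t^\top$. Its analysis is standard.

**Lemma 1.** *Conditionally on obliviously chosen arms with $G\succeq M\succ0$, the least squares recommendation satisfies $r\le2w(M)+\rho(M)\sqrt{2\ln(1/\delta)}$ with probability at least $1-\delta$.*

*Proof.* We have $r\le\max_{z,z'}\langle z-z',\hat v-v\rangle$, and $\hat v-v$ has the law of $G^{-1/2}g$. This maximum has mean $2w(G)$ and is $\rho(G)$-Lipschitz in $g$. Apply (F1) and monotonicity. ∎

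## 3 Main Result

We first treat stochastic kernels and prove the two lemmas that limit adaptive samplers. We then give a deterministic sampler without burn-in for fixed kernels, followed by the dimension-free bound. The last sub-section shows that the bounds are attained.

### 3.1 Oblivious sampling with stochastic kernel

A *rule* picks an arm $u$, possibly at random, from the offered set. Let $\mathcal A$ be the set of matrices $\mathbb E\,uu^\top$ of all rules. It is convex and compact, and it contains a positive definite matrix. Choose
$$A_{\det}\in\arg\max_{A\in\mathcal A}\det A,\qquad A_{\rm var}\in\arg\min_{A\in\mathcal A}\rho(A_{\det}+A).$$
The derivative of $\ln\det$ at $A_{\det}$ towards any $A\in\mathcal A$ is non-positive, so
$$\operatorname{tr}(A_{\det}^{-1}A)\le d\qquad\text{for all }A\in\mathcal A.\tag{1}$$
Let $\Lambda$ be the maximum of $\|u\|^2_{A_{\det}^{-1}}$ over all arms that can be offered. If the offered set is constant, (1) gives $\Lambda\le d$.

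> **Algorithm 1** (stochastic kernel)
>
> 1. In each round, toss a fair coin and follow the rule of $A_{\det}$ or of $A_{\rm var}$ accordingly.
> 2. On the stopping signal, output the least squares recommendation.

The next two lemmas apply to any $(\epsilon,\delta)$-correct algorithm with $\sup_v\mathbb E_v\tau<\infty$. The first is the usual two-point argument.

**Lemma 2.** *If $v^\top B_0v<\kappa$, then $\langle z-z',v\rangle\le2\epsilon$ for all $z,z'\in\mathcal Z$. This uses correctness only at the seeds $\pm v$.*

*Proof.* If the conclusion fails, no recommendation is $\epsilon$-optimal for both $v$ and $-v$. After possibly changing the sign of $v$, the event $E$ that $\hat z$ is not $\epsilon$-optimal for $v$ has $\mathbb P_0(E)\ge1/2$ and $\mathbb P_v(E)\le\delta$. Then (F2) gives $v^\top B_0v\ge L-2\ln2=\kappa$. ∎

The second lemma bounds the Gaussian width. It rests on the fact that, under a Gaussian prior, no choice of arms moves the posterior mean quickly.

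**Lemma 3.** *Let $M\succ0$ satisfy $\operatorname{tr}(M^{-1}B_v)\le D$ for every $v$. Then*
$$w(M)\le4\rho(M)+\sqrt{8\epsilon\,\rho(M)\sqrt D}.$$

*Proof.* Multiply arms and recommendations by $M^{-1/2}$ and seeds by $M^{1/2}$, so that $M=I$. Write $w=w(I)$ and $\rho=\rho(I)$. Translating $\mathcal Z$ changes none of $r$, $w$ and $\rho$. We may therefore assume $0\in\mathcal Z$, so that $\|z\|\le\rho$ on $\mathcal Z$. We may also assume $w>4\rho$.

Draw $v\sim\mathcal N(0,\sigma^2I)$ with
$$\sigma=\frac{2\epsilon}{w-4\rho}.$$
The likelihood of the full history, including $\tau$ and $\hat z$, depends on $v$ only through the Gaussian reward densities. Hence the posterior is Gaussian, with some mean $\mu$ and covariance $\Sigma=(\sigma^{-2}I+G)^{-1}$, where $G=\sum_{t\le\tau}u_tu_t^\top$.

For $\lambda\ge0$ we have $\sigma^2-(\sigma^{-2}+\lambda)^{-1}\le\sigma^4\lambda$. Since $\mathbb E\|v\|^2=\mathbb E\|\mu\|^2+\mathbb E\operatorname{tr}\Sigma$, it follows that
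$$\mathbb E\|\mu\|^2=\mathbb E\operatorname{tr}(\sigma^2I-\Sigma)\le\sigma^4\,\mathbb E\operatorname{tr}G\le\sigma^4D.$$

Consider the following four events.

- $\max_z\langle z,v\rangle\ge\sigma(w-2\rho)$. By (F1), this fails with probability at most $e^{-2}$.
- $\langle\hat z,v-\mu\rangle\le2\sigma\rho$. Given the history, the left side is centred Gaussian with variance at most $\sigma^2\rho^2$, so this fails with probability at most $e^{-2}$.
- $\|\mu\|\le2\sigma^2\sqrt D$. By Markov's inequality, this fails with probability at most $1/4$.
- $r\le\epsilon$. By correctness, this fails with probability at most $1/8$.

The failure probabilities sum to less than $3/4$, so the four events intersect. On their intersection,
$$\epsilon\ge r\ge\sigma(w-4\rho)-2\rho\sigma^2\sqrt D=2\epsilon-\frac{8\epsilon^2\rho\sqrt D}{(w-4\rho)^2}.$$
Rearranging proves the lemma. ∎

**Theorem 1.** *For every stochastic kernel, every $\mathcal Z$ and every $\epsilon>0$, Algorithm 1 is $(\epsilon,\delta)$-correct when stopped at any fixed round*
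$$T>\max\Big\{5000\big(1+\sqrt{d/L}\big)\,n_{\rm ad},\ \ 16\Lambda\ln\frac{2d}\delta\Big\}.$$

*Proof.* Choose $n>0$ with $T\ge5000(1+\sqrt{d/L})n$, and a correct algorithm with $\sup_v\mathbb E_v\tau\le n$.

The history before round $t$ determines whether $\tau\ge t$. Given such a history, the expectation of $u_tu_t^\top$ lies in $\mathcal A$. By convexity, $B_v=(\mathbb E_v\tau)A_v$ for some $A_v\in\mathcal A$.

Put $M=n(A_{\det}+A_{\rm var})$. By (1), for every $v$,
$$\operatorname{tr}(M^{-1}B_v)\le\operatorname{tr}(A_{\det}^{-1}A_v)\le d.$$
Next put $M_0=n(A_{\det}+A_0)\succeq B_0$. The supremum of $\langle z-z',v\rangle$ over $v^\top M_0v<\kappa$ equals $\sqrt\kappa\,\|z-z'\|_{M_0^{-1}}$. Lemma 2 and the choice of $A_{\rm var}$ therefore give
$$\rho(M)\le\rho(M_0)\le2\epsilon/\sqrt\kappa .$$
Lemma 3 with $D=d$ now gives
$$w(M)\le8\epsilon/\sqrt\kappa+4\epsilon(d/\kappa)^{1/4}.$$

The pulls of Algorithm 1 are i.i.d. with second moment $A=M/(2n)$, and $\|u_t\|^2_{A^{-1}}\le2\Lambda$. By (F3), its Gram matrix satisfies $G\succeq\frac T{4n}M$ with probability at least $1-\delta/2$. Apply Lemma 1 with failure probability $\delta/2$, using $\ln(2/\delta)\le4\kappa$ and $\kappa\ge\ln2$. With probability at least $1-\delta$,
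$$r\le\epsilon\sqrt{\frac{4n}T}\Big(25+8(d/\kappa)^{1/4}\Big).$$
This is at most $\epsilon$, because
$$4\big(25+8(d/\kappa)^{1/4}\big)^2\le5000+512\sqrt{3d/L}\le5000\big(1+\sqrt{d/L}\big).\qquad∎$$

### 3.2 Oblivious sampling with fixed kernel

For a fixed kernel the determinant alone suffices. Liu et al. select $d$ arms, which represent every arm with coefficients bounded in $\ell_\infty$. Selecting $2d$ arms bounds the coefficients in $\ell_2$, which is what our argument needs.

> **Algorithm 2** (fixed kernel)
>
> 1. Choose $s_1,\dots,s_{2d}\in\mathcal U$, with repetitions allowed, to maximise $\det V$, where $V=\sum_is_is_i^\top$.
> 2. Pull $s_1,\dots,s_{2d}$ cyclically.
> 3. On the stopping signal, output the least squares recommendation.

**Lemma 4** (Fedorov, 1972; see also Bhaskara et al., 2023). *We have $V\succ0$, and $\|u\|_{V^{-1}}\le1$ for all $u\in\mathcal U$.*

The short proof is recalled in Section 5.1.

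**Theorem 2.** *Fix a kernel $\mathcal U$, let $w=w(V)$, and let $\epsilon\le1$. Algorithm 2 is $(\epsilon,\delta)$-correct after $O(d(w^2+L)/\epsilon^2)$ rounds, while*
$$n_{\rm ad}=\Omega\Big(\frac{w^4+dL}{\epsilon^2}\Big).$$
*Consequently,*
$$\frac{n_{\rm obl}}{n_{\rm ad}}=O\Big(1+\frac{dw^2}{w^4+dL}\Big)=O\big(1+\sqrt{d/L}\big).$$

*Proof.* Change coordinates so that $V=I$. By Lemma 4, all arms have norm at most $1$, and $\rho(I)\le2$. After $q$ cycles, $G\succeq qI$. By Lemma 1, $q=\lceil(8w^2+16L)/\epsilon^2\rceil$ cycles suffice.

Now take any correct algorithm with $\sup_v\mathbb E_v\tau\le n$. Then $\operatorname{tr}B_v\le n$ for every $v$. Fewer than $d/2$ eigenvalues of $B_0$ exceed $2n/d$. Let $P$ be the orthogonal projection onto the span of the remaining eigenvectors, so that $\operatorname{tr}P\ge\lfloor d/2\rfloor+1$.

Let $\bar s$ be the average of the $s_i$. Then
$$\sum_i(s_i-\bar s)(s_i-\bar s)^\top=I-2d\,\bar s\bar s^\top\succeq0 .$$
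In particular $2d\|\bar s\|^2\le1$, and so
$$\sum_{i=1}^{2d}\|P(s_i-\bar s)\|^2\ge\operatorname{tr}P-1\ge\lfloor d/2\rfloor\ge d/3 .$$
Thus some $i$ and some unit vector $e$ in the range of $P$ satisfy $\langle s_i-\bar s,e\rangle\ge1/\sqrt6>2/5$. By averaging, $\langle s_i-s_j,e\rangle>2/5$ for some $j$. Lemma 2 with $v=5\epsilon e$ forces $\kappa\le v^\top B_0v\le50\epsilon^2n/d$. Hence
$$\epsilon^2n\ge dL/150.\tag2$$

Lemma 3 with $M=I$ and $D=n$ gives
$$w\le8+4(\epsilon^2n)^{1/4}.$$
By (2), $\epsilon^2n$ is bounded below by a positive constant, so $w^4=O(\epsilon^2n)$. Together with (2), this proves the bound on $n_{\rm ad}$. The last claim follows from $w^4+dL\ge2w^2\sqrt{dL}$. ∎

**Remark 1.** The maximal saving is possible only when $w^2$ is of order $\sqrt{dL}$. If $w^2=\Omega(d)$, adaptivity saves only a constant factor. If there are $N$ arms, then $w^2\le2\ln N$, so the ratio is also $O(1+(\ln N)/L)$.

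### 3.3 Oblivious sampling with unbounded rank

In the *bounded model*, $\mathcal U_t=\mathcal Z=\mathcal U$ is a compact subset of the unit ball of a Hilbert space, and only seeds with $\|v\|\le1$ are considered. This covers bandit optimisation over the unit ball of a reproducing kernel Hilbert space. The dimension may be infinite, and the prior of Lemma 3 is in general unavailable.

**Theorem 3.** *In the bounded model, suppose that an $(\epsilon,\delta)$-correct algorithm satisfies $\sup_{\|v\|\le1}\mathbb E_v\tau\le n$, where $n\ge1$. Then there is a $(7\epsilon,\delta)$-correct oblivious algorithm that uses*
$$O\big(L+n+n^{3/2}/L\big)$$
*rounds.*

**Proof sketch:** We run the adaptive algorithm on artificial rewards generated by a gradient descent predictor. This pulls no real arm, and it is within relative entropy $O(\sqrt n)$ of the real run for every seed. A list of about $e^{O(\sqrt n)}$ artificial recommendations therefore contains a good arm. We compare the listed arms by sampling from the allocation that the algorithm uses at $v=0$. The full proof is in Section 5.2.

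### 3.4 Lower bound

For $k\in[d]$, let $m=\lfloor d/k\rfloor$ and split the coordinates into $k$ blocks of size $m$ or $m+1$. Following Maiti et al. (2026), let $\mathcal U^{(k)}$ be the union of the Euclidean unit balls of the blocks. The best value in a block is the norm of the corresponding part of $v$. This norm is much cheaper to estimate than the best arm is to find.

**Lemma 5** (Maiti et al., 2026). *For $\epsilon\le1$, one can estimate $\|v\|$ to within $\epsilon$, with probability at least $3/4$, using $O(m/\epsilon^2)$ pulls from the unit ball of $\mathbb R^m$.*

Section 5.3 gives a proof for completeness.

**Theorem 4.** *For the fixed kernel $\mathcal U^{(k)}$ and every $\epsilon\le1$,*
$$n_{\rm obl}=\Omega\Big(\frac{d^2}{k\epsilon^2}\Big),\qquad n_{\rm ad}=O\Big(\frac{d^2/k^2+dL}{\epsilon^2}\Big).$$

*Proof.* **Oblivious samplers.** If $m<1000$, then $d^2/k=O(d)$ and (2) suffices. Otherwise, take a correct oblivious algorithm with $n$ rounds. Some block receives at most $n/k$ non-zero pulls in expectation, whatever the seed is.

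Restrict the seeds to this block, and project all pulls and recommendations onto it. Rewards and regret are unchanged. Apply Lemma 3 inside the block with $M=I$, $D=n/k$ and $\rho=2$. Here $w=\mathbb E\|g\|\ge\sqrt{2m/\pi}$, so
$$\sqrt m/2\le w-8\le4(\epsilon^2n/k)^{1/4}.\tag3$$
Thus $n\ge km^2/(4096\epsilon^2)$. The claim follows from $m\ge d/(2k)$.

**Adaptive samplers.** We run median elimination on the blocks, starting with $S_1=[k]$. While $|S_\ell|\ge2$, estimate the norm of each block in $S_\ell$ with accuracy and failure probability
$$\epsilon_\ell=\frac\epsilon{16}\Big(\frac34\Big)^{\ell-1},\qquad\delta_\ell=\frac{\delta}{6\cdot2^{\ell}},$$
using Lemma 5 and (F4). Keep the $\lceil|S_\ell|/2\rceil$ blocks with the largest estimates.

By Markov's inequality and a union bound, the following holds with probability at least $1-3\delta_\ell$: the best block of $S_\ell$ is estimated accurately, and fewer than half of the estimates are inaccurate. Then either the best block is kept, or some accurately estimated block with at least as large an estimate is kept. In both cases the best surviving norm falls by at most $2\epsilon_\ell$. Summing over $\ell$, the final block is $\epsilon/2$-optimal with probability at least $1-\delta/2$.

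Each executed stage has $|S_\ell|\le4k/2^\ell$, so the number of pulls is
$$O\Big(\frac{km}{\epsilon^2}\sum_{\ell\ge1}\Big(\frac89\Big)^\ell(L+\ell)\Big)=O\Big(\frac{dL}{\epsilon^2}\Big).$$

Finally, pull each coordinate vector of the final block $O((m+L)/\epsilon^2)$ times. By Lemma 1, this finds an $\epsilon/2$-optimal arm of that block with probability at least $1-\delta/2$. It takes $O((m^2+mL)/\epsilon^2)$ pulls. ∎

**Corollary 1.** *For all $d\ge2$ and $\delta\le1/8$,*
$$\sup_{\mathcal U\subset\mathbb R^d}\frac{n_{\rm obl}}{n_{\rm ad}}=\Theta\left(1+\sqrt{\frac d{\ln(1/\delta)}}\right)$$
*uniformly in $\epsilon\le1$, where the supremum is over fixed kernels. The term $n^{3/2}/L$ in Theorem 3 is also optimal up to a constant.*

*Proof.* The upper bound is Theorem 2. The ratio is always at least $1$, which settles the case $L>d$. For $L\le d$, take $k=\lfloor\sqrt{d/L}\rfloor$ in Theorem 4. Then
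$$n_{\rm ad}=O(dL/\epsilon^2),\qquad n_{\rm obl}=\Omega(d^{3/2}\sqrt L/\epsilon^2).$$

For the bounded model, use the same arm set with $m\ge1000$ and $\epsilon=1/84$. The adaptive algorithm uses at most $n=O(dL)$ pulls. At accuracy $7\epsilon=1/12$, the prior behind (3) has $\sigma\le1/(3\sqrt m)$. Hence $\mathbb P(\|v\|>1)\le(m+1)\sigma^2<1/4$. The four failure probabilities in Lemma 3 sum to less than $3/4$, so its proof still works when correctness is assumed only for $\|v\|\le1$. Every oblivious algorithm therefore needs $\Omega(d^{3/2}\sqrt L)=\Omega(n^{3/2}/L)$ pulls. ∎

Nearly the whole saving can be had with very little feedback. In a *$b$-bit algorithm*, the number of rounds is fixed, and the sampler's only reward-dependent input is one $b$-bit message sent at a fixed round.

**Corollary 2.** *Let $\delta=1/8$, $\epsilon\le1$ and $2^b\le\sqrt d/\ln d$. Over fixed kernels, the largest factor by which a $b$-bit algorithm improves on $n_{\rm obl}$ is $\Theta(2^b)$.*

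*Proof.* An oblivious sampler can run the continuation for all $2^b$ messages and let the recommender keep the right one. This gives the upper bound.

For the lower bound, take $\mathcal U^{(k)}$ with $k=2^b$. The estimator of Section 5.3 has an oblivious first stage and $O(\ln d)$ possible second stages. Running all of them makes it oblivious. By (F4), $O(d\ln^2d/\epsilon^2)$ oblivious pulls then identify an $\epsilon/2$-optimal block with probability at least $1-\delta/2$. Send its index and finish as in Theorem 4. The total is $O(d^2/(k^2\epsilon^2))$ pulls, against $n_{\rm obl}=\Omega(d^2/(k\epsilon^2))$. ∎

## 4 Conclusion and future work

Hiding the rewards from the sampler costs a factor $O(1+\sqrt{d/\ln(1/\delta)})$ on every arm set, and some arm sets attain this cost. Arms of maximal determinant supply both the oblivious sampler and the certificate that adaptive samplers cannot do much better. Without a bound on the rank, the corresponding law has exponent $3/2$.

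Our extremal arm set is infinite, and we have not determined the exact ratio for every prescribed number of arms. Our arguments against adaptive samplers also rely on additive Gaussian noise. The ratio under bounded random seeds remains open.

## 5 Supplementary material

### 5.1 Proof of Lemma 4

Since $\mathcal U$ is compact and spans $\mathbb R^d$, the maximal determinant exists and is positive. Fix $u\in\mathcal U$ and put
$$a=u^\top V^{-1}u,\qquad a_i=s_i^\top V^{-1}s_i,\qquad b_i=u^\top V^{-1}s_i.$$
Then $\sum_ia_i=d$ and $\sum_ib_i^2=a$. By the determinant formula for a rank-two update and by maximality,
$$\frac{\det(V-s_is_i^\top+uu^\top)}{\det V}=(1+a)(1-a_i)+b_i^2\le1 .$$
Summing over $i\in[2d]$ gives $d(1+a)+a\le2d$. Hence $a\le d/(d+1)$. ∎

### 5.2 Proof of Theorem 3

**Step 1: the candidate list.** Truncate or pad the adaptive algorithm to exactly $n_1=\lceil8n\rceil\le9n$ rounds, recommending an arbitrary arm if it is cut off. By Markov's inequality, the result is $\epsilon$-optimal with probability at least $3/4$ for every seed.

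With $\eta=1/\sqrt{n_1}$, define along any history
$$p_1=0,\qquad p_{t+1}=p_t+\eta\,\big(y_t-\langle u_t,p_t\rangle\big)\,u_t .$$
Let $\mathbb Q$ be the artificial environment with $y_t\sim\mathcal N(\langle u_t,p_t\rangle,1)$. It can be simulated without knowing $v$ and without pulling any arm.

Under $\mathbb P_v$, write $e_t=\langle u_t,v-p_t\rangle$. Since $\|u_t\|\le1$ and $\eta\le1$,
$$\mathbb E_v\|p_{t+1}-v\|^2-\mathbb E_v\|p_t-v\|^2\le-2\eta\,\mathbb E_ve_t^2+\eta^2(\mathbb E_ve_t^2+1)\le-\eta\,\mathbb E_ve_t^2+\eta^2 .$$
Summing over $t$ and using $\|v\|\le1$ gives
$$\sum_{t\le n_1}\mathbb E_ve_t^2\le1/\eta+\eta n_1\le6\sqrt n.$$

Let $E$ be the event that $\hat z$ is $\epsilon$-optimal for $v$. By (F2),
$$\tfrac34\ln\frac1{\mathbb Q(E)}\le3\sqrt n+\ln2,$$
so $\mathbb Q(E)\ge e^{-5\sqrt n}$. Draw $K=\lceil e^{5\sqrt n}\ln(2/\delta)\rceil$ independent recommendations $z_1,\dots,z_K$ under $\mathbb Q$. For each seed, the list contains an $\epsilon$-optimal arm with probability at least $1-\delta/2$.

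**Step 2: the sampler.** Let $\pi$ be the expected allocation of the original algorithm at $v=0$, normalised to a distribution on $\mathcal U$. If the algorithm makes no pulls at $v=0$, take any distribution. With $A=\mathbb E_\pi uu^\top$ we have $B_0\preceq nA$. Put
$$M=I+(n/\kappa)A.$$
If $v^\top Mv<1$, then $\|v\|<1$ and $v^\top B_0v<\kappa$. Lemma 2 applies to all such $v$ and gives $\rho(M)\le2\epsilon$.

The oblivious sampler draws its arms i.i.d. from $\pi$. From a pull $u$ with reward $y$, form
$$\hat v=(n/\kappa)M^{-1}u\,y,\qquad\text{so that}\qquad\mathbb E\hat v=v-M^{-1}v .$$
Let $h$ be a difference of two arms. The bias of $\langle h,\hat v\rangle$ is at most $\|h\|_{M^{-1}}\|v\|_{M^{-1}}\le2\epsilon$. Since $\mathbb E[y^2\mid u]\le2$,
$$\mathbb E\langle h,\hat v\rangle^2\le2(n/\kappa)^2\,h^\top M^{-1}AM^{-1}h\le2(n/\kappa)\|h\|_{M^{-1}}^2\le8n\epsilon^2/\kappa .$$

**Step 3: the recommendation.** By Chebyshev's inequality, an average of $s=\lceil32n/\kappa\rceil$ copies of $\langle h,\hat v\rangle$ is within $3\epsilon$ of $\langle h,v\rangle$ with probability at least $3/4$. Take the median of $J=\lceil8\ln(2K/\delta)\rceil$ such averages, reusing the same pulls for every $h=z_i-z_1$. By (F4), all $K$ medians are accurate to within $3\epsilon$ with probability at least $1-\delta/2$.

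Recommend the candidate with the largest median. With probability at least $1-\delta$, its regret is at most $\epsilon+6\epsilon$. The number of pulls is
$$sJ=O\big((1+n/L)(\sqrt n+L)\big)=O\big(L+n+n^{3/2}/L\big).\qquad∎$$

### 5.3 Proof of Lemma 5

Put $\nu=\|v\|$ and $R=\max\{\nu,\epsilon\}$.

A *probe at scale* $a\le\sqrt m$ draws $u$ uniformly from $\{\pm1/\sqrt m\}^m$ and pulls it $2s$ times, where $s=\lceil m/a^2\rceil$. It returns $mYY'$, where $Y$ and $Y'$ are the average rewards of the two halves. A probe costs at most $4m/a^2$ pulls and has mean $\nu^2$. Since $\mathbb E\langle u,v\rangle^4\le3\nu^4/m^2$, its second moment is
$$m^2\,\mathbb E\big(\langle u,v\rangle^2+1/s\big)^2\le3(\nu^2+a^2)^2.\tag4$$

**First stage.** Let $a_j=2^j\epsilon$ for $0\le j\le j^*=\lfloor\log_2\sqrt m\rfloor$. Let $Z_j$ be the average of $J_j=400\cdot2^j$ probes at scale $a_j$. The total cost is at most $3200m/\epsilon^2$. Call $j$ *small* if $Z_j\le2a_j^2$. By (4) and Chebyshev's inequality:

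- if $\nu\ge2a_j$, then $j$ is small with probability at most $19/J_j$;
- if $\nu\le a_j$, then $j$ fails to be small with probability at most $12/J_j$.

With probability at least $7/8$, none of these errors occurs. We assume this from now on.

**Second stage.** Suppose first that some index is small, and let $j$ be the least one. Then $\nu<2a_j$. Also, either $j=0$ or $\nu>a_j/2$, so $a_j\le2R$. Let $Z$ be the average of $2400\cdot4^j$ fresh probes at scale $a_j$. This costs at most $9600m/\epsilon^2$ pulls. By (4),
$$\operatorname{Var}Z\le\frac{75a_j^2\epsilon^2}{2400}\le\frac{R^2\epsilon^2}8 .$$

Suppose instead that no index is small. Then $\nu>a_{j^*}>\sqrt m\,\epsilon/2$. Pull each coordinate vector $2s$ times, with $s=\lceil20/\epsilon^2\rceil$. Let $Z$ be the inner product of the two independent estimates of $v$ given by the two halves. Then
$$\operatorname{Var}Z=\frac{2\nu^2}s+\frac m{s^2}\le\frac{R^2\epsilon^2}8 .$$

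In both cases $\mathbb EZ=\nu^2$, so $|Z-\nu^2|\le R\epsilon$ with probability at least $7/8$. Output $\hat\nu=\sqrt{\max\{Z,0\}}$. Then
$$|\hat\nu-\nu|\,(\hat\nu+\nu)\le R\epsilon .$$
If $R=\nu$, divide by $\hat\nu+\nu\ge\nu$. If $R=\epsilon$, use $\hat\nu+\nu\ge|\hat\nu-\nu|$. Either way $|\hat\nu-\nu|\le\epsilon$, and the total failure probability is at most $1/4$. ∎
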